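\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\en}{\mathrm{end}}

\begin{document}
\title{Stretching Without Preemption: A Tight Approximation for\\ Concurrent Open Shop with Large Port Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concurrent open shop is the case of co-flow scheduling in which every flow competes for a single port. We study it when port $i$ can carry $c_i$ flows at once, flows have release times, and a flow cannot be interrupted. The objective is the total weighted completion time of the jobs. For interruptible flows, Im and Purohit obtain a ratio of $2+\eps$ by stretching a fractional schedule. Without interruptions, list scheduling gives a ratio of $3$.

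We show that a fractional schedule can be stretched by a non-integer factor without cutting any flow. This yields a $(2+\eps)$-approximation whenever all but a constant number of ports have capacity at least some $c_0=O(\eps^{-12})$. A ratio of $2-\eps$ is NP-hard however large the capacities are. As a special case, we get a $(2+\eps)$-approximation for weighted group completion times with release times on any number of identical machines. For arbitrarily many ports of arbitrary capacities we prove a weaker ratio of $2.84$.
\end{abstract}

\section{Introduction}

A co-flow~\cite{CS} is a job made of data transfers between the ports of a switch, and it is finished when its last transfer is. If each input port sends only to its own output port, or if only one side of the switch is congested, then every flow competes for one port. The problem is then the concurrent open shop.

Im and Purohit~\cite{IP} proposed to schedule co-flows in two steps. The first stretches an LP solution by a random factor and reads off deadlines, and the second finds an integral schedule meeting them. As their note explains, the second step is wrong for general co-flows. The error lies in the coupling of input and output ports, so it does not affect their $(2+\eps)$-approximation for \emph{preemptive} concurrent open shop with release times. They also observe that stretching is indifferent to port capacities.

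Stretching does seem to need preemption. An interval of length $p$ that is stretched by $3/2$ should deliver $3/2$ copies of its flow, but only one uninterrupted copy fits in it. This matters when a transfer holds a circuit or a connection until it ends. We therefore ask: \emph{can a port that carries many flows at once be stretched without preemption, and at no extra cost?}

With uninterrupted flows and capacities, the model is the concurrent cluster scheduling of Murray, Khuller and Chao~\cite{MKC}, with identical machines in each cluster. They give a 2-approximation without release times and a 3-approximation with them. Already for unit capacities and no release times, a ratio of $2-\eps$ is NP-hard~\cite{BK10,SS}.

\subsection{Our Result}

The answer is yes. In all of our results, each flow has its own release time and may belong to several jobs. Numbers are encoded in binary and the algorithms are deterministic.

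\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is $c_0=O(\eps^{-12})$ with the following property. For every fixed $\kappa\ge0$, non-preemptive concurrent open shop with capacities and release times has a polynomial-time $(2+\eps)$-approximation on instances in which at most $\kappa$ ports have capacity below $c_0$.
\end{theorem}

The ratio is essentially optimal. For every fixed $c$, a ratio of $2-\eps$ is NP-hard when all capacities equal $c$ (Section~\ref{sec:tight}). We have not tried to optimize $c_0$.

If the number of ports is fixed, the condition on capacities is vacuous. The case of one port is the scheduling of groups of tasks on identical machines.

\begin{corollary}\label{cor:groups}
For any fixed number of ports with arbitrary capacities, there is a $(2+\eps)$-approximation for every fixed $\eps>0$. In particular this holds for $P\,|\,r_j\,|\sum w_SC_S$, with the number of machines part of the input.
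\end{corollary}

Lindermayr, Liu and Megow~\cite{LLM} recently gave a ratio of $7.249$ for this last problem, although we regard $3$ as the bound to beat (see below). With overlapping groups, the ratio $2$ cannot be improved even on one machine, assuming the variant of the unique games conjecture in~\cite{BK09}; see~\cite{LLM}.

For many ports of small capacity we do not reach $2$, but we do improve on $3$.

\begin{theorem}\label{thm:all}
Non-preemptive concurrent open shop with release times and arbitrary capacities has a polynomial-time $2.84$-approximation.
\end{theorem}

\subsection{Our Techniques}

\paragraph{Previous Approaches.}
Suppose an LP assigns flow $e$, of length $p_e$, a midpoint $M_e$. List the flows by midpoint, as in~\cite{QSch,MKC}. The flows ahead of $e$ are released by time $M_e$, and their total length is at most $2M_e$ per unit of capacity. So $e$ starts by $3M_e$, which gives a ratio of $3$ in our general setting as well. The ratio $2$ requires $e$ to start by $2M_e$. Waiting for late flows then costs too much, while not waiting lets a long flow block an urgent one.

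Sitters and Yang~\cite{SY} resolve this conflict on one machine by guessing where the long tasks go. With many ports there are too many combinations to guess. Stretching~\cite{SchSk,QSv,IP} needs no guessing, but it produces preemptive schedules.

\paragraph{Our Approach.}
We keep the plan of~\cite{IP}, which is to certify deadlines by a fractional witness and then to meet them. Our witness is a fractional schedule of \emph{uninterrupted} flows.

To stretch by $K/k$, we split the LP solution into lanes, each a sequence of disjoint intervals. We replace each lane by $k$ lanes and each interval by $K$ copies, which we list schedule in the original order. Since $K\ge k$, even the least loaded lane keeps up with the original schedule, so no copy waits for its release time. The average lane advances exactly as the stretched schedule does. Hence the copies \emph{start} at least as fast as the preemptive stretch would \emph{process} them.

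We then superimpose the stretch factors instead of sampling one. This starts all of $e$ by about $2M_e$, and so completes it by about $2(M_e+p_e/2)$, which is twice its LP completion time. Rounding the witness costs an additive amount of capacity that depends only on $\eps$. A large port can afford this, and a few small ports are handled by extending the method of~\cite{SY} to parallel machines.

\subsection{Other Related Work}

For unit capacities, LP-based ratios of $2$ without and $3$ with release times appear in~\cite{GKP,LLP}. For general co-flows made of unit packets, Rohwedder and Schnaars~\cite{RS} broke the barrier of $4$. The ratios now stand at $2.77$ without and $3.17$ with release times~\cite{Ch}. A ratio of $2+\eps$ is known for preemptive group scheduling over any packing polytope~\cite{LLM}.

Several of our tools are borrowed. Superimposing stretches is a linear transformation of an LP solution, in the spirit of the kernels of~\cite{BBFT}. Geometric time grids are standard~\cite{Af}, and the packing in Section~\ref{sec:second} is harmonic packing~\cite{LL}. Raising release times before list scheduling, as in Section~\ref{sec:all}, is common in online scheduling, for example in~\cite{CW}.

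\section{Problem Definition and Notation}

Port $i$ has a positive integer capacity $c_i$. Each flow $e$ has a port, an integer length $p_e\ge1$ and an integer release time $r_e\ge0$. Each job $j$ is a nonempty set of flows and has a weight $w_j\ge0$. A schedule gives flow $e$ an interval $[S_e,S_e+p_e)$ with $S_e\ge r_e$, so that at most $c_i$ intervals of port $i$ contain any one time. Equivalently, port $i$ has $c_i$ \emph{lanes}, each carrying one flow at a time. A job completes when its last flow does, and $\opt$ is the minimum total weighted completion time.

We allow real start times, since rounding all of them down preserves feasibility. Some optimal schedule ends by $H=\max_e r_e+\sum_e p_e$. We write $p(X)=\sum_{e\in X}p_e$.

A \emph{fractional schedule} of a port places weights $x_{e,S}\ge0$ on finitely many intervals $[S,S+p_e)$ with $S\ge r_e$. Its \emph{load} at time $t$ is the total weight of the intervals containing $t$. It is \emph{complete} if $\sum_S x_{e,S}=1$ for each flow $e$ of the port.

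Throughout, $K\ge100$ is an integer of order $1/\eps$, $\delta=1/K$, and $c_0=2K^{12}$. A port is \emph{wide} if its capacity is at least $c_0$, and \emph{narrow} otherwise.

\section{Linear Programming}

\subsection{A Simplifying Assumption}

Until the end of Section~\ref{sec:rounding} we assume that all ports are wide. Section~\ref{sec:few} relaxes this.

\subsection{Boxes}

We need a compact description of fractional schedules. Let $\rho=1+\delta^4$. A \emph{box} is an interval $B=[a,b)$ whose endpoints are integer powers of $\rho$, with $a<b\le2Ka$. Write $\en(B)=b$ and $|B|=b-a$. A box containing a given time has at most $\lceil\log_\rho 2K\rceil\le K^5$ choices for each endpoint. So at most $K^{10}$ boxes contain any one time.

Flow $e$ \emph{fits} in $B$ if $a\ge r_e$ and $|B|\ge p_e$. Its \emph{height} there is $h_{e,B}=1/\lfloor |B|/p_e\rfloor$. A \emph{box assignment} for a port consists of values $y_{e,B}\ge0$ on fitting pairs, with $\sum_B y_{e,B}=1$ for every flow $e$. Its load at time $t$ is $\sum_{B\ni t}\sum_e h_{e,B}\,y_{e,B}$.

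\begin{lemma}\label{lem:box}
Let $x$ be a complete fractional schedule of load at most $c$, in which every interval of positive weight of flow $e$ ends by $d_e$. Then there is a box assignment of load at most $(1+5\delta)c$ in which $e$ uses only boxes that end by $(1+16\delta)d_e$.
\end{lemma}

\begin{proof}
Let $\Delta=K^2\ln\rho\in[\delta^2/2,\delta^2]$. Draw $v$ uniformly from $[12K\Delta,(13K+2)\Delta]$ and put $\gamma=\exp(v)$. Then $1+6\delta\le\gamma\le\exp(14\delta)\le1+16\delta$. We replace each interval $[S,S+p)$ of $x$ by a distribution over boxes whose expected load at every time $t$ is at most
\begin{equation}\label{eq:smooth}
(1+5\delta)\,\Pr\big[t/\gamma\in[S,S+p)\big].
\end{equation}
Summing over the intervals with their weights then bounds the load by $(1+5\delta)c$.

Suppose first that $p\ge\delta^3S$. Given $\gamma$, let $a$ be the least power of $\rho$ that is at least $\gamma S+\delta p$. Let $b$ be the least one that is at least $a+p$. Since $\rho^2\le1+3\delta^4$,
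\[
b\le\rho^2\big(\gamma S+(1+\delta)p\big)\le\gamma S+3\delta\gamma p+(1+2\delta)p\le\gamma(S+p).
\]
Also $b/a\le\gamma/\delta\le2K$. Thus $[a,b)$ is a box in which the flow fits, and it lies inside $[\gamma S,\gamma(S+p))$. Heights are at most $1$, so \eqref{eq:smooth} holds.

Now suppose that $p<\delta^3S$. Consider the boxes $Q_n=[\exp(n\Delta),\exp((n+1)\Delta))$, and let $S\in Q_n$. Then $S+p<\exp((n+2)\Delta)$. Use each of the $K$ boxes $Q_{n+k}$ with $12K+2\le k\le13K+1$ with probability $1/K$. They lie between $S$ and $(1+16\delta)S$. Each has length at least $S\Delta\ge Kp/2$, so the flow fits and has height at most $p/((1-2\delta)S\Delta)$.

For $t\in Q_{n+k}$, the values of $v$ with $t/\gamma\in[S,S+p)$ form an interval of length $\ln(1+p/S)$ inside $((k-2)\Delta,(k+1)\Delta)$. This is within the range of $v$. The probability in \eqref{eq:smooth} is therefore at least $p/((1+\delta^3)(K+2)S\Delta)$. The expected load at $t$ exceeds it by a factor of at most $(1+2\delta)(1+\delta^3)/(1-2\delta)\le1+5\delta$.
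\end{proof}

\subsection{LP Formulation}

We use the fitting pairs $(e,B)$ with $\en(B)\le2H$. There are polynomially many.
\begin{align}
\min\ \sum_j w_jC_j\quad\text{subject to}\quad
&\textstyle\sum_B y_{e,B}=1 &&\text{for every flow }e,\label{lp:a}\\
&\textstyle\sum_{B\ni t}\sum_{e\text{ at }i}h_{e,B}\,y_{e,B}\le(1+5\delta)c_i&&\text{for every port $i$ and time }t,\label{lp:b}\\
&\textstyle C_j\ge C_e:=\sum_B\en(B)\,y_{e,B}&&\text{for every }e\in j,\label{lp:c}\\
&y\ge0.\nonumber
\end{align}
It suffices to impose \eqref{lp:b} at left endpoints of boxes, so the LP has polynomial size. By Lemma~\ref{lem:box}, applied to an optimal schedule, its value is at most $(1+16\delta)\opt$.

\section{Rounding}\label{sec:rounding}

We round each port separately, with a guarantee for every single flow.

\begin{theorem}\label{thm:round}
Given a rational solution to the LP constraints of a wide port, one can find in polynomial time a schedule of that port that completes each flow $e$ by $D_e:=(2+90\delta)C_e$.
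\end{theorem}

By \eqref{lp:c}, this proves Theorem~\ref{thm:main} for $\kappa=0$. For the rest of the section, fix a port of capacity $c\ge c_0$ and let $c'=(1+5\delta)c$.

\subsection{Reduction to Deadline Constrained Scheduling}

We pass through the following fractional schedules. They only certify that the deadlines can be met, and the algorithm never builds them.
\begin{enumerate}
\item $x$: the LP solution, written as a fractional schedule.
\item $x^k$, for $k=1,\dots,K$: a non-preemptive stretch of $x$ by the factor $K/k$.
\item $\bar x$: a weighted average of the stretches.
\item $x^*$: a part of $\bar x$ that finishes each flow early and leaves some capacity unused.
\end{enumerate}

\paragraph{The First Schedule ($x$):}
For each pair $(e,B)$, place $\lfloor|B|/p_e\rfloor$ consecutive copies of $e$ inside $B$, each of weight $h_{e,B}\,y_{e,B}$. The result $x$ is complete, has rational weights, and has load at most $c'$. Define the mean midpoint of $e$, and the work done on $e$ by time $t$, as
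\[
M_e=\sum_S x_{e,S}\,(S+p_e/2),\qquad W_e(t)=\sum_S x_{e,S}\,\big|[S,S+p_e)\cap[0,t]\big|.
\]
Then $M_e+p_e/2\le C_e$. Since $\int dW_e=p_e$ and $\int u\,dW_e(u)=p_eM_e$, every $T>0$ satisfies
\begin{equation}\label{eq:area}
\int_0^T W_e(t)\,dt=\int\max(T-u,0)\,dW_e(u)\ge p_e(T-M_e).
\end{equation}

\paragraph{The Second Schedule ($x^k$):}
The next lemma is the key step. The right side of its inequality is the work that a preemptive stretch by $\mu$ would do on $e$ by time $T$.

\begin{lemma}\label{lem:stretch}
Let $1\le k\le K$ and $\mu=K/k$. There is a fractional schedule $x^k$ of load at most $c'$ such that, for every flow $e$ and every $T\ge0$,
\[
p_e\sum_{S\le T}x^k_{e,S}\ \ge\ \mu\,W_e(T/\mu).
\]
\end{lemma}

\begin{proof}
Let $N$ be a common denominator of the weights of $x$, and take $Nx_{e,S}$ copies of each interval. At most $Nc'$ of them contain any one time. So they can be partitioned into at most $Nc'$ sequences of disjoint intervals.

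Fix one sequence and give it $k$ new lanes. Each lane has a \emph{clock}, the time from which it is free. We go through the intervals from left to right and maintain this invariant:
\begin{quote}
just before $[S,S+p)$ is handled, every clock is at least $S$, and the average clock is $\mu S$.
\end{quote}
For the first interval, set all clocks to $\mu S$. To handle $[S,S+p)$, repeat the following $K$ times: take a lane with the smallest clock, start a copy of the flow at that clock, and advance the clock by $p$. No copy starts before $S$, so release times are respected.

The average clock is now $\mu S+Kp/k=\mu(S+p)$. We claim that every clock is at least $S+p$. A lane with a smaller clock has received no copy. As $K\ge k$, some other lane has then received two. Its second copy started at $S+p$ or later, although a smaller clock was available. This is impossible. If the next interval starts at $S'\ge S+p$, we advance all clocks by $\mu(S'-S-p)$. Since $\mu\ge1$, this restores the invariant.

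Let $n$ be the number of copies of $[S,S+p)$ that start by time $T$. Copies are placed in order of start time. So if $n<K$, all clocks exceed $T$ once $n$ copies are placed, and hence $k\mu S+np>kT$. If $n=K$, then $np/k=\mu p$. In both cases,
\begin{equation}\label{eq:count}
np/k\ \ge\ \big|[\mu S,\mu(S+p))\cap[0,T]\big|\ =\ \mu\,\big|[S,S+p)\cap[0,T/\mu]\big|.
\end{equation}

Do this for every sequence, and give each copy the weight $1/(Nk)$. There are at most $Nc'k$ lanes, so the load is at most $c'$. Summing \eqref{eq:count} over the intervals of $e$ and dividing by $N$ gives the inequality.
\end{proof}

\paragraph{The Third Schedule ($\bar x$):}
Let $\bar x=\sum_{k=1}^K\frac{2k}{K(K+1)}\,x^k$. The coefficients sum to $1$, so the load is at most $c'$. They are a discrete version of the density $2\lambda$ used in~\cite{IP} for the inverse stretch factor $\lambda$.

\begin{lemma}\label{lem:mix}
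For every flow $e$ and every $T>0$, we have $\sum_{S\le T}\bar x_{e,S}\ge\frac{2}{1+\delta}\left(1-\frac{M_e}{T}\right)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stretch}, the monotonicity of $W_e$, and \eqref{eq:area},
\[
p_e\sum_{S\le T}\bar x_{e,S}\ \ge\ \frac{2}{K+1}\sum_{k=1}^K W_e\Big(\frac{kT}{K}\Big)
\ \ge\ \frac{2K}{(K+1)T}\int_0^T W_e(t)\,dt\ \ge\ \frac{2p_e}{1+\delta}\Big(1-\frac{M_e}{T}\Big).\qedhere
\]
\end{proof}

\paragraph{The Last Schedule ($x^*$):}
Let $T_e=2M_e/(1-20\delta)$. Delete the intervals of $e$ that start after $T_e$, and multiply all weights by $1-13\delta$. By Lemma~\ref{lem:mix}, flow $e$ keeps a total weight of at least
\[
(1-13\delta)(1+20\delta)/(1+\delta)\ \ge\ (1-14\delta)(1+20\delta)\ \ge\ 1.
\]
Scale it down to exactly $1$. The result $x^*$ is complete and has load at most $(1-13\delta)c'$. Every interval of $e$ ends by
\[
T_e+p_e\le\frac{2M_e+p_e}{1-20\delta}\le\frac{2C_e}{1-20\delta}.
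\]

\subsection{Finding a Feasible Integral Schedule Meeting Deadlines}\label{sec:second}

Apply Lemma~\ref{lem:box} to $x^*$, and note that $(1+16\delta)/(1-20\delta)\le1+45\delta$. Thus there is a box assignment of load at most $(1-13\delta)(1+5\delta)^2c$ in which $e$ uses only boxes that end by $D_e$. These conditions form an LP of polynomial size, so we can compute such an assignment $y'$. Let $\Lambda_B=\sum_e h_{e,B}\,y'_{e,B}$.

We use the rounding theorem of Lenstra, Shmoys and Tardos~\cite{LST}. Suppose items are assigned fractionally to bins, with bin-dependent sizes of at most $1$. The theorem finds in polynomial time an integral assignment, within the support of the fractional one, that increases the total size in each bin by at most $1$. This puts every flow $e$ in one box that ends by $D_e$, with total height at most $\Lambda_B+1$ in box $B$.

Next we pack the flows of $B$ into lanes of length $|B|$. For each $k<K$, flows of height $1/k$ go $k$ to a lane. The other flows have $p_e\le\delta|B|$ and $h_{e,B}\ge p_e/|B|$. Packing them greedily fills all their lanes but one to at least $(1-\delta)|B|$. In total, $B$ needs at most $(\Lambda_B+1)/(1-\delta)+K\le\Lambda_B/(1-\delta)+K+2$ lanes.

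At most $K^{10}$ boxes contain any one time. So the number of flows running at that time is at most
\[
\frac{(1-13\delta)(1+5\delta)^2}{1-\delta}\,c+K^{10}(K+2)\ \le\ (1-\delta)c+2K^{11}\ \le\ c.
\]
Every flow runs inside a box in which it fits, so release times and deadlines hold. This proves Theorem~\ref{thm:round}.

\section{Extension to Arbitrary Capacities}\label{sec:all}

We now prove Theorem~\ref{thm:all}. Both it and the first lemma below are used again in Section~\ref{sec:few}.

\subsection{List Scheduling}

Give each flow of a port of capacity $c$ a release time $r'_e$ and a target start time $\ell_e\ge r'_e$. Whenever a lane is free and some released flow has not started, \emph{list scheduling} starts such a flow with the smallest target.

\begin{lemma}\label{lem:list}
Suppose list scheduling starts a flow $e$ after $T:=\ell_e$. Then there is a time $s\le r'_e$ such that
\begin{equation}\label{eq:list}
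c\,(T-s)<p(X)+\sum_{f\in Y}\min(p_f,T-s).
\end{equation}
Here $X=\{f:\ell_f\le T,\ r'_f\ge s\}$, and $Y$ is the set of at most $c$ flows that start before $s$ and are running at $s$.
\end{lemma}

\begin{proof}
Call $f$ urgent if $\ell_f\le T$, and say that it waits during $[r'_f,S_f)$. Let $s$ be the least time such that at every moment of $[s,T]$ some urgent flow waits. Then $s\le r'_e$. All lanes are busy during $[s,T]$, and every flow started then is urgent. Such a flow has $r'_f\ge s$, since otherwise $s$ would not be least. So only flows of $X\cup Y$ run during $[s,T]$. The inequality is strict because $e\in X$ does not run.
\end{proof}

\subsection{LP Formulation and Rounding}

We use the standard relaxation in midpoint variables. Minimize $\sum_jw_jC_j$ subject to $C_j\ge M_e+p_e/2$ for $e\in j$, to $M_e\ge r_e+p_e/2$, and to
\begin{equation}\label{eq:parallel}
\sum_{e\in Z}p_eM_e\ \ge\ p(Z)\Big(\min_{e\in Z}r_e+\frac{p(Z)}{2c_i}\Big)\qquad\text{for every port $i$ and nonempty set $Z$ of its flows.}
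\end{equation}
The midpoints of any schedule satisfy \eqref{eq:parallel}, because the work of $Z$ is done at rate at most $c_i$ after its first release time. These constraints can be separated in polynomial time~\cite{Q,G}.

Let $\alpha=2.84$ and $\beta=1-2/\alpha$, and note that $\beta(\alpha-1)^2\ge1$. Run list scheduling at each port with
\[
\ell_e=\alpha(M_e+p_e/2)-p_e,\qquad r'_e=\max(r_e,\beta\ell_e).
\]
We have $\ell_e\ge\alpha M_e$ and $\ell_e\ge(\alpha-1)p_e$. It suffices to show that each flow starts by $\ell_e$, for then job $j$ completes by $\alpha C_j$. Suppose $e$ does not, and take $T,s,X,Y$ from Lemma~\ref{lem:list}.

First let $s\le\beta T$. Each $f\in Y$ has $\beta\ell_f<s$, so $\ell_f\le T$. Thus $M_f\le T/\alpha$ on all of $X\cup Y$. By \eqref{eq:parallel}, $p(X\cup Y)\le2cT/\alpha=c(1-\beta)T\le c(T-s)$. This contradicts \eqref{eq:list}.

Now let $s>\beta T$. Each $f\in X$ has $\beta\ell_f<s\le r'_f$, so $r_f\ge s$. By \eqref{eq:parallel}, $p(X)\le2c(T/\alpha-s)$, and in particular $s\le T/\alpha$. Each $f\in Y$ has $p_f\le\ell_f/(\alpha-1)<s/(\beta(\alpha-1))\le(\alpha-1)s$. So \eqref{eq:list} gives
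\[
T-s<2(T/\alpha-s)+(\alpha-1)s,
\]
which rearranges to $T/\alpha<s$. This contradiction proves Theorem~\ref{thm:all}.

\section{Relaxing the Simplifying Assumption: Handling a Few Narrow Ports}\label{sec:few}

We finish the proof of Theorem~\ref{thm:main} by allowing $\kappa$ narrow ports. The decomposition by time scales and the guessing of long flows follow Sitters and Yang~\cite{SY}.

\subsection{Decomposition}

Let $A_e$ and $A_j$ be the completion times of flows and jobs in the schedule of Theorem~\ref{thm:all}. For a shift $u\in\{0,\dots,K-1\}$, put $t_q=2^{qK+u}$ for $q\in\mathbb Z$. Part $q$ consists of the flows with $t_q\le A_e<t_{q+1}$. Job $j$ is placed in the last part $q(j)$ that contains one of its flows, and it keeps only its flows in that part.

In part $q$, let $L=4t_q$ and $U=4t_{q+1}=2^KL$. Replace each release time $r_e$ by $L+\delta L\lfloor r_e/(\delta L)\rfloor$. This is a multiple of $\delta L$, is at least $\max(r_e,L)$, and is at most $r_e+L$. Let $\opt_q$ be the optimum of the resulting instance.

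Any schedule of part $q$ can be moved into $[L,U]$ without delaying a flow. To do so, take the flows of a port of capacity $c$ in order of start time. Start each as early as its release time allows on the lane that is free first. By induction no flow is delayed, since fewer than $c$ of the preceding flows end after its old start time. No lane is idle between flows after the last release time, which is at most $L+t_{q+1}$. The flows have total length at most $c\,t_{q+1}$, and each has length at most $t_{q+1}$. So all of them end by $L+3t_{q+1}\le U$.

The windows of different parts do not overlap. Their schedules therefore combine into one whose cost is the sum of their costs.

Delaying an optimal schedule by $L$ makes it feasible for part $q$. Hence $\sum_q\opt_q\le\opt+4\sum_jw_jt_{q(j)}$. As $u$ varies, $t_{q(j)}$ ranges over the $K$ largest powers of two not exceeding $A_j$, so its average is at most $2\delta A_j$. Since $\sum_jw_jA_j\le3\,\opt$, some shift satisfies
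\begin{equation}\label{eq:decomp}
\sum_q\opt_q\le(1+24\delta)\opt.
\end{equation}
We try all shifts.

\subsection{LP Formulation}

Fix a part $q$. Call a flow at a narrow port \emph{long} if $p_e>L$, and \emph{short} otherwise. There are at most $\kappa c_02^K$ long flows.

Take an optimal schedule of the part inside $[L,U]$, and multiply all start times at narrow ports by $1+\delta$. Each flow $e$ there can then be delayed by a further $\delta p_e$ without conflict. So we may start the long flows at multiples of $\delta L$, with all completion times growing by a factor of at most $1+\delta$. We guess these start times, for which there are $(2K2^K)^{\kappa c_02^K}$ or fewer choices. Guesses that violate a release time or a capacity are discarded. The release time of each long flow is raised to its guessed start time.

For each guess we solve one LP, which minimizes $\sum_jw_jC_j$. Wide ports contribute \eqref{lp:a}--\eqref{lp:c}, with boxes that end by $2U$. For a narrow port, cut $[L,2U]$ into slots at the multiples of $\delta L$ and at the ends of the guessed intervals. Each flow $e$ of the port has a rate $z_e(t)\ge0$ that is constant on slots, subject to the following constraints.
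\begin{enumerate}
\item $z_e$ vanishes before $r_e$ and integrates to $p_e$.
\item The rates sum to at most the capacity at all times.
\item If $e$ is long, $z_e$ is the indicator function of its guessed interval.
\item $C_j\ge M_e+p_e/2$ for $e\in j$, where $M_e=\frac1{p_e}\int t\,z_e(t)\,dt$.
\end{enumerate}
For the correct guess, averaging the schedule over each slot gives feasible rates. It increases each $M_e$ by at most $\delta L/2$, while all completion times are at least $L$. Together with Lemma~\ref{lem:box}, this shows that the LP has value at most $(1+16\delta)\opt_q$.

\subsection{Rounding}

Wide ports are rounded by Theorem~\ref{thm:round}. For narrow ports we use the following lemma.

\begin{lemma}\label{lem:narrow}
At a narrow port, list scheduling with $r'_e=r_e$ and $\ell_e=2M_e$ starts every flow $e$ by $2M_e$.
\end{lemma}

\begin{proof}
Suppose $e$ starts after $T=2M_e$, and take $s,X,Y$ from Lemma~\ref{lem:list}. We have $s\le r_e<M_e$, so $T>2s$. Let $g$ decrease linearly from $g(s)=2$ to $g(T-s)=0$, and vanish outside $[s,T-s]$. Then $\int g=T-2s$ and $g(T/2)=1$.

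A flow $f\in X$ has $r_f\ge s$ and $M_f\le T/2$. Since $g$ is convex and nonincreasing on $[s,\infty)$, Jensen's inequality gives $\int z_f\,g\ge p_f$.

For $f\in Y$, put $b_f=\min(p_f,T-s)$. We claim that $\int z_f\,g\ge b_f-s$. This is trivial if $p_f\le s$. Otherwise $p_f>s>r_f\ge L$, so $f$ is long and $z_f=1$ on $[s,b_f)$. The average of $g$ over this interval is at least $1$, which proves the claim.

The sets $X$ and $Y$ are disjoint, and the rates sum to at most $c$. Therefore
\[
p(X)+\sum_{f\in Y}b_f\ \le\ c(T-2s)+|Y|\,s\ \le\ c(T-s),
\]
contradicting \eqref{eq:list}.
\end{proof}

Thus every job of the part completes by $(2+90\delta)C_j$. We keep the best guess for each part, move its schedule into $[L,U]$, and combine the parts. By \eqref{eq:decomp}, the cost for the best shift is at most
\[
(2+90\delta)(1+16\delta)(1+24\delta)\,\opt=(2+O(\delta))\,\opt.
\]
The number of guesses depends only on $K$ and $\kappa$, and there are no more nonempty parts than flows. Choosing $K=\Theta(1/\eps)$ proves Theorem~\ref{thm:main} and Corollary~\ref{cor:groups}.

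\section{Tightness and Remaining Cases}\label{sec:tight}

Take an instance with unit capacities and no release times, for which a ratio of $2-\eps$ is NP-hard~\cite{SS}. Raise every capacity to $c$, and replace each flow by $c$ copies that belong to the same jobs. Running the copies side by side shows that the optimum does not increase.

Conversely, take any schedule of the new instance. At each port, run the original flows in the order in which their last copies complete. If the last copy of $e$ completes at time $t$, then the flows up to $e$ in this order have total length at most $t$, since $c$ copies of each fit into $c$ lanes by then. So no job is delayed. The two optima are equal, and the hardness holds for every fixed $c$.

Two cases remain open. With unboundedly many narrow ports, our bounds leave the best ratio between $2$ and $2.84$. For general co-flows, an uninterrupted flow needs a lane at both of its ports at the same time, and the proof of Lemma~\ref{lem:stretch} does not coordinate the two.

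\end{document}
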